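# Bradley–Terry Estimation with a Large Dynamic Range: An Efficient Algorithm and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bradley–Terry model is the standard tool for turning pairwise preferences into scores. Suppose that the scores of $d$ items lie in an interval of length $B$ and that $N$ random pairs are compared. The known upper bounds on the estimation error have the form $d\,e^{O(B)}/N$, while the accompanying lower bounds do not grow with $B$. We show that the exponential cost is *additive*. For the squared error truncated at one, the minimax risk is $\min\{1,(dB+e^B)/N\}$ up to universal constants, for all $d$, $N$ and $B\ge1$. We also obtain the sharp rate for the absolute error, and the rate for the untruncated squared error up to a polynomial factor in $B$. Our estimator runs in polynomial time. We prove that the range-constrained maximum-likelihood estimator cannot replace it, since it can require $d\,e^{\Omega(B)}$ comparisons. Finally, a number of noisy rating gaps that is independent of $d$ removes the exponential term altogether.

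## 1 Introduction

Estimating scores from pairwise comparisons is a basic step in ranking, model evaluation and reward learning. Under the Bradley–Terry (BT) model, the problem is well understood when the scores lie in an interval of constant length. With $d$ items and $N$ uniformly random comparisons, the optimal mean squared error is of order $d/N$, and maximum likelihood attains it (Hajek et al., 2014; Shah et al., 2016).

This theory degrades quickly with the length $B$ of the interval, called the *dynamic range*. A comparison between items at distance $B$ produces an upset with probability about $e^{-B}$. Existing analyses charge this price to every item, which gives upper bounds of order $d\,e^{O(B)}/N$. The lower bounds in the same works remain of order $d/N$. The gap is already polynomial in $d$ when the strongest item is $d$ times stronger than the weakest, that is, when $B=\log d$.

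In this paper, we determine how the error depends on the dynamic range. Our estimator first measures the score gaps among items of similar strength, where comparisons are informative. It then uses these gaps as offsets to pool all the rare upsets between two distant groups into an estimate of a single number. The exponential price is therefore paid only once.

**Theoretical Contributions.** We prove three results.

1. Reaching truncated squared error $\varepsilon$, for $\varepsilon$ below a universal constant, takes $\Theta((dB+e^B)/\varepsilon)$ comparisons. For $B=\log d$, this is $\Theta(d\log d/\varepsilon)$. We give corresponding results for the absolute and squared errors. For the squared error, a polynomial gap in $B$ remains in part of the parameter range.
2. The range-constrained maximum-likelihood estimator (MLE) can have constant error with $e^{\Omega(B)}$ comparisons *per item*, however large $d$ is. A better analysis of this estimator therefore cannot give our rate.
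3. Adding $O(B^2/\varepsilon)$ ratings of score gaps, with noise of constant variance, reduces the number of comparisons to $O(dB/\varepsilon)$.

**Paper Organization.** Section 2 sets up the problem, Section 3 presents the algorithms, and Section 4 states the guarantees. We discuss earlier work in Section 5 and conclude in Section 6. All proofs are in the appendices.

## 2 Preliminaries

There are $d\ge2$ items with unknown scores $\theta\in[0,B]^d$, where $B\ge1$. We observe $N$ independent comparisons. Each draws $(a,b)$ uniformly from $[d]^2$ and declares $a$ the winner with probability $\sigma(\theta_a-\theta_b)$, where $\sigma(t)=1/(1+e^{-t})$. Allowing $a=b$ affects only constants.

Scores are identifiable only up to a common shift. For a penalty $\varphi$, we define the loss and the minimax risk as
$$
\ell_\varphi(\hat\theta,\theta)=\inf_{z\in\mathbb R}\frac1d\sum_{i=1}^d\varphi(\hat\theta_i-\theta_i-z),\qquad
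\mathcal R_\varphi=\inf_{\hat\theta}\sup_{\theta\in[0,B]^d}\mathbb E\,\ell_\varphi(\hat\theta,\theta).
$$
Estimators may be randomized. The subscripts $\mathrm{tr}$, $1$ and $2$ stand for the penalties $\min\{1,t^2\}$, $|t|$ and $t^2$.

**Poisson samples.** A *sample of rate $\mu$* is an array of independent counts $W_{ab}\sim\mathrm{Poi}(\mu\,\sigma(\theta_a-\theta_b))$, where $W_{ab}$ counts the wins of $a$ over $b$. Keep the first $\mathrm{Poi}(N/2)$ comparisons and split them at random into four parts. This gives four independent samples of rate
$$\lambda=N/(4d^2).$$
The Poisson variable exceeds $N$ with probability $O(1/N)$, in which case we output zero. This adds $O(\varphi(B)/N)$ to the risk, which all our upper bounds absorb.

**Net win rates.** Let $\psi(t)=2\sigma(t)-1=\tanh(t/2)$. In a sample of rate $\mu$, the net win rate of $a$ against a set $S$ is
$$
\hat s_a=\frac1{\mu|S|}\sum_{b\in S}(W_{ab}-W_{ba}).
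$$
Its mean is $s_S(\theta_a)$, where $s_S(x)=|S|^{-1}\sum_{b\in S}\psi(x-\theta_b)$. Note that $\sum_{a\in S}\hat s_a=0$.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\Delta_{ij}=\theta_i-\theta_j$ and $\|\xi\|_S^2=|S|^{-1}\sum_{a\in S}\xi_a^2$. Throughout, $\tau=1/100$ and
$$\rho=\frac{dB+e^B}{N}.$$

## 3 Algorithms for Estimation with a Large Dynamic Range

### 3.1 Core-and-Bridge (CaB)

We need one subroutine, which converts net win rates into scores on a bounded range. Given a set $S$, a vector $\hat s\in\mathbb R^S$ with zero sum and a radius $R\ge1$, the routine $\mathrm{Fit}_R$ solves the convex program
$$
\hat v\in\arg\min_{v\in[-R,R]^S}\ \frac1{|S|}\sum_{a,b\in S}\log\cosh\frac{v_a-v_b}{2}-\sum_{a\in S}v_a\hat s_a .
$$
For each $a\in S$, it then returns the point $\hat x_a\in[-3R,3R]$ at which $|S|^{-1}\sum_{b\in S}\psi(x-\hat v_b)$ is closest to $\hat s_a$.

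CaB runs Steps 1–3 for every item $i$, and then runs Step 4.

**Step 1: find a window around $i$.** Split the first sample into independent subsamples of rates $\lambda2^{-h/2}/4$, for $h=0,1,\dots$. These rates sum to less than $\lambda$. Start from $S=[d]$ and repeat the following.

- If $\lambda|S|<1$, return $T_i=\{i\}$.
- Otherwise, compute the net win rates against $S$ in subsample $h=\lfloor\log_2(\lambda|S|)\rfloor$, and set $S'=\{a\in S:|\hat s_a-\hat s_i|\le3\tau\}$.
- If $|S'|>|S|/2$, return $T_i=S'$. Otherwise, replace $S$ by $S'$.

**Step 2: extract the core.** Using the second sample, draw an arc $a\to b$ between members of $T_i$ whenever $W_{ab}\ge1$. The *core* $K_i$ is the strongly connected component that contains $i$.

**Step 3: estimate local gaps.** Using the third sample, compute the net win rates within $K_i$ and apply $\mathrm{Fit}_1$. For $a\in K_i$, set $u^i_a=\hat x_a-\hat x_i\in[-6,6]$. This estimates $\theta_a-\theta_i$.

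**Step 4: bridge two cores.** For a pair $i,j$, use the fourth sample to form
$$
X_+=\sum W_{ab},\qquad X_-=\sum W_{ba},\qquad F_\pm(z)=\sum\sigma\big(\pm(z+u^i_a-u^j_b)\big),
$$
where all sums run over $(a,b)\in K_i\times K_j$. Define $\hat\Delta_{ij}$ as the unique solution of
$$
\frac{F_+(\hat\Delta_{ij})}{F_-(\hat\Delta_{ij})}=\frac{X_++1}{X_-+1}. \tag{1}
$$
Finally, draw one pivot $J$ uniformly from $[d]$ and output $\hat\theta_i=\hat\Delta_{iJ}$, clipped to $[-B,B]$.

Every step takes polynomial time, up to the numerical precision of the convex program and the one-dimensional searches.

**Why the core is needed.** A window can contain a few items that are far from $i$. An intruder at distance $t$ can produce apparent upsets $e^t$ times more often than a true neighbor of $i$, so even a tiny fraction of intruders can dominate (1). To enter the core, however, the intruder needs a chain of wins that climbs a total distance of about $t$. The probability of such a chain carries a factor $e^{-t}$, which cancels the intruder's excess weight.

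### 3.2 CaB with Rating Gaps

Suppose that we also observe $M$ independent *rating gaps* $(a,b,y)$. The pair is uniform on $[d]^2$, and $y$ has conditional mean $\theta_a-\theta_b$ and conditional variance at most $V$. This includes the Gaussian models of Shah et al. (2016) and Viano et al. (2026).

We keep Steps 1–3 and change only the bridge. Now $\hat\Delta_{ij}$ is the average of $y-u^i_a+u^j_b$ over the ratings with $(a,b)\in K_i\times K_j$, and is zero if there are none.

## 4 Theoretical Results

### 4.1 Theoretical Guarantees for CaB

**Theorem 4.1.** *Let $d\ge2$, $B\ge1$ and $N\ge1$.*

*(a) $\mathcal R_{\rm tr}\asymp\min\{1,\rho\}$.*

*(b) If $N\ge dB^3+e^B$, then $\mathcal R_1\asymp\sqrt\rho$.*

*(c) $c\min\{1,\rho\}\le\mathcal R_2\le C\,(dB^3+e^B)/N$.*

*(d) If $N\ge d\,e^{24B}$, then $\mathcal R_2\asymp\rho$. If $d\le N\le d\,e^{B/2}/6$, then $\mathcal R_2\ge c\,dB^2/N$.*

*CaB attains the upper bounds in (a)–(c). With one additional projection, it attains the upper bound in (d).*

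The proof is in Appendices A.1 and A.2.

> **Additive cost of the range.** Once $d\ge e^B/B$, the minimax risk in (a) is of order $\min\{1,dB/N\}$. It is then linear in the range, although the comparisons are passive and most of them may be almost deterministic.

**Sparse data.** The theorem needs no connectivity assumption and no regularity of the scores. Part (a) gives small error with $O(B)$ comparisons per item when $d\ge e^B/B$. In this regime many items may have only wins or only losses.

**Adaptivity.** CaB uses $B$ only in the final clipping, which part (a) does not need.

**The squared error.** The term $e^B/N$ in (c) is sharp for $N\ge e^B$. The polynomial term is determined only up to a factor $B^2$ in general, and up to a factor $B$ in the second regime of (d). Part (d) shows that the coefficient $B$ of part (a) cannot hold throughout for this loss. A small fraction of items can have error of order $B$.

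### 4.2 A Lower Bound for Maximum Likelihood

The upper bounds of Hajek et al. (2014) and Shah et al. (2016) concern the MLE constrained to the known range. For this estimator, a multiplicative exponential cost is unavoidable. For convenience, the next theorem takes the number of comparisons to be Poisson with mean $N$.

**Theorem 4.2.** *There are universal constants $c,C>0$ with the following property. Suppose that $B\ge C$, $d\ge e^B$ and $CB\le N/d\le e^{cB}$. Then there is $\theta\in[0,B]^d$ such that, with probability at least $1/2$, every maximizer $\hat\theta$ of the likelihood over $[0,B]^d$ satisfies $\ell_{\rm tr}(\hat\theta,\theta)\ge10^{-4}$.*

The proof is in Appendix A.3. At $N=d\,e^{cB}$, the MLE has constant risk, while CaB has risk $O(Be^{-cB})$.

The hard instance has two large clusters and a few items somewhat below the upper one. Most of these items lose to every upper opponent and beat every lower one. The likelihood pulls them toward the middle, from where they push the two clusters apart more strongly than the rare upsets pull them together.

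### 4.3 Theoretical Guarantees with Rating Gaps

**Theorem 4.3.** *For every $\theta\in[0,B]^d$, the estimator of Section 3.2 satisfies*
$$
\mathbb E\,\ell_{\rm tr}(\hat\theta,\theta)\le C\left(\frac{dB}{N}+\frac{(1+V)B^2}{M}\right).
$$

The proof is in Appendix A.4.

**Comparison with either source alone.** Comparisons alone have constant risk when $N\le e^B$. Ratings alone have constant risk when $M\le d/4$, because half of the items are never observed. The bound above can tend to zero while both conditions hold.

## 5 Related Work

Negahban et al. (2017), Hajek et al. (2014) and Shah et al. (2016) established optimal or nearly optimal Euclidean rates for a fixed dynamic range. Their upper bounds are polynomial in $e^B$. Simons and Yao (1999), Chen et al. (2019) and Han et al. (2020) allow the range to grow and give entrywise guarantees, which again involve powers of $e^B$. We control the average error, which lets us give up on the few items that have no opponents of similar strength.

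The closest algorithmic work is Chen et al. (2022). To recover a ranking under a spacing condition on the scores, they divide the items into leagues of similar strength and fit local likelihoods. Our windows play the role of their leagues, and the repeated narrowing with fresh samples resembles the multistage sorting of Mao et al. (2018). Ranking does not require the distances between far-apart groups, which are the subject of our Steps 2 and 4.

Strong connectivity is the classical condition for the unconstrained MLE to exist (Ford, 1957). We use it to remove intruders. Our bound on the size of the core is a standard argument for random digraphs (Karp, 1990), and our minimax lower bounds use Assouad's method.

Viano et al. (2026) use estimated gaps as offsets inside the logistic link, as we do in (1), with the gaps supplied by ratings. Their guarantee for combining ratings and comparisons is the better of the two single-source bounds, each proportional to the complexity of the model class. Theorem 4.3 improves on this minimum in the tabular model with uniform sampling.

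In logistic bandits and online preference learning, exponential factors can be reduced by choosing queries adaptively (Faury et al., 2020; Chen et al., 2025). Our comparisons are passive.

## 6 Conclusions

We showed that the exponential cost of a large dynamic range is additive in BT estimation from uniformly random comparisons, and that constrained maximum likelihood does not achieve this. Two questions remain open. The first is the exact polynomial factor in $B$ for the untruncated squared error at moderate sample sizes. The second is which nonuniform comparison designs share the additive behavior.

# Appendix

## A Omitted Proofs

For each item $i$, define
$$
n_i=|\{a:|\theta_a-\theta_i|\le\tau\}|,\qquad \kappa_i=\lambda n_i .
$$
We measure the quality of its core and offsets by
$$
r^i_a=\theta_a-\theta_i-u^i_a,\qquad Q_i=\frac1{|K_i|}\sum_{a\in K_i}(\cosh r^i_a-1).
$$

### A.1 Proof of Theorem 4.1 (upper bounds)

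Lemmas A.1 and A.2 below provide events $E_i$ such that $\mathbb P(E_i^c)\le C/\kappa_i$ and
$$
\mathbb E\big[(\hat\Delta_{ij}-\Delta_{ij})^2\,\mathbf 1_{E_i\cap E_j}\big]\le C\left(\frac1{\kappa_i}+\frac1{\kappa_j}+\frac{e^{|\Delta_{ij}|}}{\lambda n_in_j}\right). \tag{2}
$$

Partition $[0,B]$ into $L=\lceil B/\tau\rceil$ consecutive cells of length at most $\tau$. Within each cell, the numbers $1/n_i$ sum to at most one. Hence
$$
\sum_i\frac1{n_i}\le L\le CB,\qquad
\sum_{i,j}\frac{e^{|\Delta_{ij}|}}{n_in_j}\le\sum_{p,q=1}^Le^{\tau(|p-q|+1)}\le2e^{\tau(L+1)}\sum_{w\ge1}we^{-\tau w}\le Ce^B. \tag{3}
$$
Since $\lambda d^2=N/4$, the average of (2) over all pairs is at most $C\rho$. Likewise, the average of $\mathbb P((E_i\cap E_j)^c)$ is at most $CdB/N$.

Take the shift $z=-\theta_J$ in the loss. Clipping never increases an error, and it bounds every error by $2B$. Splitting according to $E_i\cap E_J$ gives
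$$
\mathbb E\ell_{\rm tr}\le C\rho,\qquad
\mathbb E\ell_1\le C\sqrt\rho+C\frac{dB^2}N,\qquad
\mathbb E\ell_2\le C\rho+C\frac{dB^3}N .
$$
We always have $\ell_{\rm tr}\le1$, and $dB^2/N\le\sqrt{dB/N}$ when $N\ge dB^3$. This proves the upper bounds in (a)–(c).

For (d), apply $\mathrm{Fit}_B$ to the net win rates against $[d]$ in the third sample, and set $\tilde\Delta_{ij}=\hat x_i-\hat x_j$. Lemmas B.1 and B.2, with $v^*=\theta$, give
$$
\mathbb E(\tilde\Delta_{ij}-\Delta_{ij})^4\le Ce^{24B}(d/N)^2\le Cd/N.
$$
Project $\hat\Delta_{ij}$ onto $[\tilde\Delta_{ij}-1,\tilde\Delta_{ij}+1]$. If this interval contains $\Delta_{ij}$, the new squared error is at most $\min\{4,(\hat\Delta_{ij}-\Delta_{ij})^2\}$. Otherwise, it is at most $4(\tilde\Delta_{ij}-\Delta_{ij})^4$. Averaging over pairs gives $\mathbb E\ell_2\le C\rho$. ∎

**Lemma A.1 (Cores and offsets).** *For every $i$, there is an event $E_i$, determined by the first three samples, on which $|K_i|\ge n_i/8$ and $Q_i\le1$. Moreover,*
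$$\mathbb P(E_i^c)+\mathbb E[Q_i\mathbf 1_{E_i}]\le C/\kappa_i .$$

*Proof.* Write $\kappa,T,K$ for $\kappa_i,T_i,K_i$. If $\kappa$ is below a large universal constant, take $E_i=\emptyset$. We may therefore assume that $\kappa$ is large.

*The window.* Consider an iteration of Step 1 with input $S$, and put $x=\lambda|S|$. The index $h$ strictly decreases between iterations, so the subsample in use is independent of $S$. Its rate times $|S|$ is at least $\sqrt x/4$. Call $a\in S$ *misjudged* if $|\hat s_a-s_S(\theta_a)|>\tau$. By Lemma B.1, this has conditional probability at most
$$p(x)=2e^{-\tau^2\sqrt x/16}.$$

Call the iteration *faulty* if $|S|\ge n_i/2$ and either $i$ is misjudged or more than $|S|/x^2=1/(\lambda x)$ items are misjudged. By Markov's inequality, this has conditional probability at most $(1+x^2)p(x)$. There is at most one iteration for each dyadic range of $x$. Summing over the ranges that meet $[\kappa/2,\infty)$ shows that a faulty iteration occurs with probability at most $C/\kappa$. Assume that none occurs.

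The function $s_S$ is $1/2$-Lipschitz. Thus, when $i$ is not misjudged, an item within $\tau$ of $\theta_i$ can be discarded only if it is itself misjudged. As long as the inputs have size at least $n_i/2$, the number of such items discarded so far is at most
$$
\sum_{\text{iterations}}\frac1{\lambda x}\le\frac4{\lambda\kappa}=\frac{4n_i}{\kappa^2}\le\frac{n_i}2 .
$$
Here we used that $x$ at least halves between iterations and stays at least $\kappa/2$. By induction, every input and the output $T$ have size at least $n_i/2$. In particular, the test $\lambda|S|<1$ never succeeds.

Consider the last iteration, and let $G_0$ be the set of members of $T$ that are not misjudged in it. Then $i\in G_0$ and $|G_0|\ge|S|/2-|S|/x^2\ge|S|/3$. Every $a\in G_0$ satisfies $|s_S(\theta_a)-s_S(\theta_i)|\le5\tau$.

Let $\theta_-$ and $\theta_+$ be the smallest and largest scores in $G_0$. The function $\psi$ is odd, increasing, and subadditive on $[0,\infty)$. Therefore
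$$
10\tau\ge s_S(\theta_+)-s_S(\theta_-)\ge\frac1{|S|}\sum_{b\in G_0}\big[\psi(\theta_+-\theta_b)+\psi(\theta_b-\theta_-)\big]\ge\frac13\psi(\theta_+-\theta_-).
$$
Since $30\tau<\psi(1)$, we obtain $\theta_+-\theta_-\le1$. So every member of
$$D=\{a\in T:|\theta_a-\theta_i|>1\}$$
is misjudged in the last iteration. We have shown that, with probability at least $1-C/\kappa$,
$$
|T|\ge n_i/2,\qquad\lambda|D|\le2/\kappa. \tag{4}
$$

*The size of the core.* Condition on a window that satisfies (4). Let $G=T\setminus D$ and $n=|G|$. Then $n\ge|T|/2$ and $\lambda n\ge\kappa/4$. The arcs within $G$ are independent, with Poisson rates in $[\lambda/9,\lambda]$.

Suppose that the set reachable from $i$ within $G$ has size $s\le3n/4$. Each of its members other than $i$ receives an arc from the set, and no arc goes from the set to the rest of $G$. The probability that such a set exists is at most
$$
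\binom{n-1}{s-1}(\lambda s)^{s-1}e^{-\lambda s(n-s)/9}\le\big(e\lambda n\,e^{-\lambda n/36}\big)^s .
$$
The sum over $s\ge1$ is at most $C/\kappa$. The same bound applies to the set of items that can reach $i$. The intersection of the two sets lies in $K$. Hence, with conditional probability at least $1-C/\kappa$,
$$
|K|\ge n/2\ge|T|/4\ge n_i/8. \tag{5}
$$

*Intruders in the core.* Let $a\in D$ have $\theta_a<\theta_i$. If $a\in K$, there is a simple directed path from $a$ to $i$. Stop it at its first vertex $b\in G$, and let $l\ge0$ be the number of its intermediate vertices, all of which lie in $D$. Since $\sigma(t)\le e^t$, the score differences along the path telescope. A given path of this form is therefore present with probability at most
$$
\lambda^{l+1}e^{\theta_a-\theta_b}\le e\,\lambda^{l+1}e^{-|\theta_a-\theta_i|}.
$$
There are at most $|D|^l|T|$ such paths, and $\lambda|D|\le1/2$. Summing over $l$ gives
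$$
\mathbb P(a\in K\mid T)\le2e\,\lambda|T|\,e^{-|\theta_a-\theta_i|}.
$$
If $\theta_a>\theta_i$, the same bound follows from a path from $i$ to $a$, started at its last vertex in $G$. Consequently,
$$
\mathbb E\Bigg[\frac{\mathbf 1\{(5)\text{ holds}\}}{|K|}\sum_{a\in K\cap D}e^{|\theta_a-\theta_i|}\ \Bigg|\ T\Bigg]\le8e\,\lambda|D|\le\frac C\kappa. \tag{6}
$$

*The offsets.* Condition on the first two samples, and assume (4) and (5). The fraction of intruders in the core is $\alpha=|K\cap D|/|K|\le16/\kappa^2$. Let $v^*_a$ be $\theta_a-\theta_i$ clipped to $[-1,1]$, and set
$$\xi_a=\hat s_a-\frac1{|K|}\sum_{b\in K}\psi(v^*_a-v^*_b).$$
Each $\xi_a$ has variance at most $1/(\lambda|K|)\le8/\kappa$. Its mean has absolute value at most $2\alpha$ if $a\notin D$, and at most $2$ otherwise. Thus $\mathbb E\xi_i^2+\mathbb E\|\xi\|_K^2\le C/\kappa$.

Since $v_i^*=0$, Lemma B.2 gives $|u^i_a-v^*_a|\le C(|\xi_a|+|\xi_i|+\|\xi\|_K)$. Hence
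$$
\mathbb E\|u^i-v^*\|_K^2\le C/\kappa. \tag{7}
$$

For $a\notin D$, we have $r^i_a=v^*_a-u^i_a\in[-7,7]$, so $\cosh r^i_a-1\le C(u^i_a-v^*_a)^2$. For $a\in D$, we have $\cosh r^i_a\le e^6e^{|\theta_a-\theta_i|}$. Let $E'$ be the event that (4) and (5) hold. Then (6) and (7) give $\mathbb E[Q_i\mathbf 1_{E'}]\le C/\kappa$. Take $E_i=E'\cap\{Q_i\le1\}$ and apply Markov's inequality. ∎

**Lemma A.2 (The bridge).** *Condition on the first three samples. On $E_i\cap E_j$,*
$$
\mathbb E(\hat\Delta_{ij}-\Delta_{ij})^2\le C\left(Q_i+Q_j+\frac{e^{|\Delta_{ij}|}}{\lambda n_in_j}\right).
$$

*Proof.* Write $\Delta=\Delta_{ij}$ and $P=|K_i||K_j|$. Since $\log\sigma$ is $1$-Lipschitz,
$$
e^{-|r|}\le\sigma(z+r)/\sigma(z)\le e^{|r|}. \tag{8}
$$
The offsets $u^i_a-u^j_b$ lie in $[-12,12]$. So $F_\pm(z)\asymp P\sigma(\pm z)$ and $F_+'(z)=-F_-'(z)\asymp P\sigma(z)\sigma(-z)$. It follows that $\log(F_+/F_-)$ has derivative at least $c$ everywhere. In particular, (1) has a unique solution.

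Each of $X_+$ and $X_-$ is Poisson, and we do not need them to be independent. Denote their means by $\mu_\pm$. By (1),
$$
|\hat\Delta_{ij}-\Delta|\le C\sum_\pm\left(\left|\log\frac{X_\pm+1}{\mu_\pm}\right|+\left|\log\frac{\mu_\pm}{\lambda F_\pm(\Delta)}\right|\right). \tag{9}
$$

We bound the second term for the sign $+$; the other sign is identical. Put $z_{ab}=\Delta+u^i_a-u^j_b$ and $\pi_{ab}=\sigma(z_{ab})/F_+(\Delta)$. These weights sum to one and are at most $C/P$. Since $\theta_a-\theta_b=z_{ab}+r^i_a-r^j_b$,
$$
\frac{\mu_+}{\lambda F_+(\Delta)}=\sum_{a,b}\pi_{ab}\frac{\sigma(z_{ab}+r^i_a-r^j_b)}{\sigma(z_{ab})}.
$$
Let $A_i$ be the average of $e^{|r^i_a|}-1$ over $K_i$. We have $e^{|r|}-1\le|r|+2(\cosh r-1)$ and $r^2\le2(\cosh r-1)$. Thus $A_i\le\sqrt{2Q_i}+2Q_i\le4\sqrt{Q_i}$.

By (8), the displayed ratio is at most $1+C(A_i+A_j+A_iA_j)$. By (8) and Jensen's inequality, its logarithm is at least $-C(A_i+A_j)$. Therefore
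$$
\left|\log\frac{\mu_\pm}{\lambda F_\pm(\Delta)}\right|\le C\big(\sqrt{Q_i}+\sqrt{Q_j}\big).
$$
Since $Q_i,Q_j\le1$, this also gives $\mu_\pm\ge c\lambda F_\pm(\Delta)\ge c\lambda n_in_je^{-|\Delta|}$. Square (9) and apply Lemma B.3 to its first term. ∎

### A.2 Proof of Theorem 4.1 (lower bounds)

We apply Lemma B.4 to three families. The Kullback–Leibler divergence between Bernoulli laws whose logits differ by $\delta$ is at most $\delta^2/2$ times the maximum of $\sigma'$ between those logits. Also, $\sigma'(t)\le e^{-|t|}$. Moving a group $A$ by $\delta$ therefore changes the law of the data by
$$
\mathrm{KL}\le\frac{N\delta^2}{d^2}\sum_{a\in A,\,b\notin A}e^{-t_{ab}}, \tag{10}
$$
where $t_{ab}$ is the smallest value of $|\theta_a-\theta_b|$ during the move. By Pinsker's inequality, the total variation distance is at most $1/2$ whenever $\mathrm{KL}\le1/2$.

*The term $e^B/N$.* Let $\delta^2=\min\{1,e^B/(2N)\}$. Use one group of $\lfloor d/2\rfloor$ items, placed at $B-\delta$ or at $B$, and put the other items at $0$. Then (10) is at most $N\delta^2e^{1-B}/4\le1/2$.

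*The term $dB/N$.* Let $\delta^2=\min\{1/4,dB/(14N)\}$ and $\theta^0_a=(a-1)B/(2d)$. Use $\lfloor d/2\rfloor$ singleton groups. Here $t_{ab}\ge|a-b|B/(2d)-1/2$, so
$$
\sum_{b\ne a}e^{-t_{ab}}\le\frac{2\sqrt e}{e^{B/(2d)}-1}\le\frac{7d}B .
$$
Thus (10) is again at most $1/2$.

Together, these two families give $\mathcal R_\varphi\ge c\,\varphi\big(c\sqrt{\min\{1,\rho\}}\big)$. This proves the lower bounds in (a)–(c) and in the first claim of (d).

*The term $dB^2/N$.* Suppose that $d\le N\le de^{B/2}/6$. Use $q=\lceil d^2/(16N)\rceil\le d/2$ singleton groups, each placed at $B/2$ or at $B$, and put the other items at $0$. When one singleton moves, couple the two experiments with the same pairs and optimally coupled outcomes. The expected number of changed outcomes is at most
$$
\frac{2N}{d^2}\big(q-1+de^{-B/2}\big)\le\frac18+\frac13<\frac12 .
$$
Lemma B.4 with $\delta=B/2$ gives $\mathcal R_2\ge cqB^2/d\ge c\,dB^2/N$. ∎

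### A.3 Proof of Theorem 4.2 (maximum likelihood)

The data form a sample of rate $\mu=2N/d^2$. We discard self-comparisons, which do not affect the maximizers. Put $k=\mu d$, $g=B/100$ and $\varepsilon_0=10^{-4}$. We choose the constants in the theorem so that $B$ and $k/B$ are large and $k\le e^{g/10}$. Since $d\ge e^B$, the rate $\mu$ is small.

*The instance.* Place a set $H$ of $\lfloor d/2\rfloor$ items at $g$. Place a set $I$ of $m=\lfloor d/(100k)\rfloor$ items at $g-\log(100k)\ge0$. Place the remaining set $L$ at $0$. Then $m\ge d/(200k)$ and $|H|,|L|\ge0.49d$.

Call an opponent of $a\in I$ *private* if it is compared with no other member of $I$. Call $a\in I$ *clean* if it has no win against $H\cup I$, loses to at least $k/8$ private opponents in $H$, and beats at least $k/8$ private opponents in $L$.

Each of the following events has probability at least $0.9$.

**(E1)** *The set $L$ has at most $20kde^{-g}$ wins against $H\cup I$.*

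The expected number is at most $\mu d(d+100km)e^{-g}\le2kde^{-g}$, and Markov's inequality applies.

**(E2)** *At least $m/2$ items are clean.*

A fixed $a\in I$ has a win against $H\cup I$ with probability at most $1/100+\mu m\le1/50$. Independently over $b\in H$, item $b$ is a private opponent that beats $a$ with probability at least $(1-e^{-\mu/2})e^{-\mu m}\ge0.4\mu$. The same holds for private opponents in $L$ that lose to $a$. Both counts have mean at least $0.19k$. By Chebyshev's inequality, $a$ fails to be clean with probability at most $1/50+O(1/k)\le1/20$. Markov's inequality gives the claim.

**(E3)** *Every set $A$ with $e^{-2g}d\le|A|\le\varepsilon_0d$ has at least $k|A|/10$ wins and at least $k|A|/10$ losses against its complement. Moreover, at most $2k|A|$ comparisons touch $A$, and at most $k|A|/100$ lie inside $A$.*

Every item beats a member of $L$, and loses to a member of $H$, with probability at least $1/2$. So the first two counts have mean at least $0.24k|A|$. The last two have means at most $k|A|$ and $\varepsilon_0k|A|$. By the Poisson Chernoff bound, each requirement fails with probability at most $e^{-ck|A|}$. There are at most $(ed/n)^n\le e^{(1+2g)n}$ sets of each admissible size $n$. Since $k/B$ is large, a union bound gives the claim.

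Assume (E1)–(E3), and suppose that a maximizer $\hat\theta$ has $\ell_{\rm tr}(\hat\theta,\theta)<\varepsilon_0$. Then there is a shift $z$ such that all but at most $\varepsilon_0d$ items are *accurate*, meaning that $|\hat\theta_a-\theta_a-z|\le1$. We derive a contradiction.

*Optimality as a flow.* For each comparison, send flow $\sigma(\hat\theta_{\rm loser}-\hat\theta_{\rm winner})$ from the winner to the loser. The derivative of the log-likelihood in coordinate $a$ is $\mathrm{out}(a)-\mathrm{in}(a)$. Optimality over the box gives
$$
\mathrm{out}(a)\ge\mathrm{in}(a)\ \text{ if }\hat\theta_a>0,\qquad
\mathrm{out}(a)\le\mathrm{in}(a)\ \text{ if }\hat\theta_a<B. \tag{11}
$$
Let $\Phi$ be the net flow absorbed by the items with $\hat\theta_a=0$. It equals the net flow emitted by those with $\hat\theta_a=B$.

*The boundary absorbs little flow.* Suppose first that $z\ge B/4$, and let $A_t=\{a:\hat\theta_a\le t\}$. For $t\le B/5$, this set contains no accurate item, so $|A_t|\le\varepsilon_0d$.

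Suppose that $t+5\le B/5$ and $|A_t|\ge e^{-2g}d$. By (11), the flow leaving $A_t$ is at most the flow entering it. Each leaving arc carries at least $1/2$. Each entering arc carries at most $1/2$, and at most $e^{-5}$ if it starts outside $A_{t+5}$. So (E3) gives
$$
\frac{k|A_t|}{20}\le\frac{k|A_{t+5}|}{200}+2e^{-5}k|A_t| ,
$$
which implies $|A_{t+5}|\ge e|A_t|$.

If $|A_0|\ge e^{-2g}d$, then $\lfloor B/25\rfloor$ applications of this inequality produce a set with more than $d$ elements. Hence $|A_0|<e^{-2g}d$. Apply (E3) to a superset of $A_0$ of size $\lceil e^{-2g}d\rceil$ to obtain
$$
\Phi\le4kde^{-2g}.
$$
If $z<B/4$, use the sets $\{a:\hat\theta_a\ge B-t\}$ instead. They contain no accurate item for $t\le B/5$. The same argument, with wins and losses exchanged, gives the same bound on $\Phi$.

By (11), the net flow into $L$ is at most $\Phi$. With (E1), the total flow entering $L$ is therefore at most $24kde^{-g}$.

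*Clean items force more flow.* Distinct clean items have disjoint sets of private opponents. So at most $8\varepsilon_0d/k\le m/4$ clean items lack an accurate private opponent on one of the two sides. Thus at least $m/4$ clean items $a$ lose to an accurate $h\in H$ and beat an accurate $l\in L$. For such a triple, $\hat\theta_h-\hat\theta_l\le g+2$.

If $\hat\theta_a\le(\hat\theta_h+\hat\theta_l)/2$, the arc $a\to l$ carries at least $\sigma(-g/2-1)$. Otherwise, the arc $h\to a$ carries at least this amount and $\hat\theta_a>0$, so (11) applies. In both cases, $\mathrm{out}(a)\ge\sigma(-g/2-1)$. All of this flow enters $L$, because $a$ is clean. Therefore
$$
c\,\frac dk\,e^{-g/2}\le24kde^{-g}.
$$
This forces $k^2\ge ce^{g/2}$, which contradicts $k\le e^{g/10}$ for large $B$. ∎

### A.4 Proof of Theorem 4.3 (rating gaps)

Condition on the first three samples, and assume $E_i\cap E_j$. The number $Z$ of ratings in $K_i\times K_j$ is binomial with parameters $M$ and $p\ge n_in_j/(64d^2)$. Since $\mathbb E[1/(Z+1)]\le1/(Mp)$, we have
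$$
\mathbb P(Z=0)\le\frac1{Mp},\qquad\mathbb E\big[Z^{-1}\mathbf 1_{Z\ge1}\big]\le\frac2{Mp}.
$$

Given $Z\ge1$, each averaged term equals $\Delta_{ij}+r^i_a-r^j_b$ plus centered noise, with $(a,b)$ uniform on $K_i\times K_j$. Using $r^2\le2(\cosh r-1)$, the conditional mean squared error is at most $4(Q_i+Q_j)+V/Z$. Lemma A.1 now gives
$$
\mathbb E\min\{1,(\hat\Delta_{ij}-\Delta_{ij})^2\}\le C\left(\frac1{\kappa_i}+\frac1{\kappa_j}+\frac{(1+V)d^2}{Mn_in_j}\right).
$$
Average over $i,j$ and use the first bound in (3). ∎

## B Technical Lemmas

**Lemma B.1.** *In a sample of rate $\mu$, let $\xi=\hat s_a-s_S(\theta_a)$ and $w=\mu|S|$. Then $\mathbb E\xi^2\le1/w$, and $\mathbb P(|\xi|>t)\le2e^{-wt^2/4}$ for $0<t\le1$. If $w\ge1$, then $\mathbb E\xi^4\le4/w^2$.*

*Proof.* The variable $w\xi$ is a centered difference of two independent Poisson variables whose means sum to some $v\le w$. Its second and fourth moments are $v$ and $3v^2+v$. For $|\eta|\le1$, its log moment generating function is at most $w\eta^2$. Apply the Chernoff bound with $\eta=\pm t/2$. ∎

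**Lemma B.2.** *Let $v^*\in[-R,R]^S$, let $\hat s$ have zero sum, and set $\xi_a=\hat s_a-|S|^{-1}\sum_{b\in S}\psi(v^*_a-v^*_b)$. There is $z\in\mathbb R$ such that the output of $\mathrm{Fit}_R$ satisfies*
$$
|\hat x_a-v^*_a-z|\le Ce^{6R}\big(|\xi_a|+\|\xi\|_S\big)\qquad\text{for all }a\in S.
$$

*Proof.* Let $\delta=\hat v-v^*$, and let $z\in[-2R,2R]$ be the mean of its coordinates. The vector $\xi$ has zero sum because $\psi$ is odd. First-order optimality of $\hat v$ against $v^*$ gives
$$
\sum_a\xi_a(\delta_a-z)\ge\frac1{2|S|}\sum_{a,b}\big[\psi(\hat v_a-\hat v_b)-\psi(v^*_a-v^*_b)\big](\delta_a-\delta_b)\ge\psi'(2R)\sum_a(\delta_a-z)^2 .
$$
Since $\psi'(t)\ge e^{-|t|}/2$, the Cauchy–Schwarz inequality gives $\|\delta-z\|_S\le2e^{2R}\|\xi\|_S$.

Put $f(x)=|S|^{-1}\sum_b\psi(x-\hat v_b)$. The point $v^*_a+z$ lies in $[-3R,3R]$, and
$$|f(v^*_a+z)-\hat s_a|\le|\xi_a|+\|\delta-z\|_S/2.$$
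By the definition of $\hat x_a$, the difference $|f(\hat x_a)-f(v^*_a+z)|$ is at most twice this bound. Finally, $f'\ge e^{-4R}/2$ on $[-3R,3R]$. ∎

**Lemma B.3.** *If $X\sim\mathrm{Poi}(\mu)$ with $\mu>0$, then $\mathbb E\log^2\frac{X+1}{\mu}\le\frac1\mu$.*

*Proof.* Use $\log^2y\le y+1/y-2$ for $y>0$, together with $\mathbb E\frac{X+1}\mu=1+\frac1\mu$ and $\mathbb E\frac\mu{X+1}=1-e^{-\mu}$. ∎

**Lemma B.4 (Assouad's method).** *Let $A_1,\dots,A_q$ be disjoint groups whose union $A$ has at most $d/2$ items. Suppose that $\theta^\omega=\theta^0+\delta\sum_s\omega_s\mathbf 1_{A_s}$ lies in $[0,B]^d$ for all $\omega\in\{0,1\}^q$. Suppose also that changing one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation. Then, for each of the three penalties,*
$$
\mathcal R_\varphi\ge\frac{|A|}{32d}\,\varphi(\delta/2).
$$

*Proof.* Each penalty satisfies $\varphi(x-y)\le2\varphi(x)+2\varphi(y)$. Hence
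$$
\ell_\varphi(\hat\theta,\theta)\ge\frac1{4d^2}\sum_{i\in A,\,j\notin A}\varphi(\hat\theta_i-\hat\theta_j-\Delta_{ij}).
$$
Draw $\omega$ uniformly. For $i\in A_s$ and $j\notin A$, the gap $\Delta_{ij}$ takes one of two values at distance $\delta$, according to $\omega_s$. Every test of $\omega_s$ errs with probability at least $1/4$, even when it is given the other coordinates. So each summand has expectation at least $\varphi(\delta/2)/4$. There are at least $|A|d/2$ summands. ∎
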